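# Hierarchical m-connecting Sets: A Characterization of the Ancestral Graphs with Smooth Conditional Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based causal discovery with latent variables relies on the fact that Gaussian and multinomial models of maximal ancestral graphs (MAGs) are curved exponential families. For data with both discrete and continuous variables, the standard family is the conditional Gaussian (CG) family. We determine exactly which MAGs have a smooth CG model, for scalar continuous variables whose means and positive definite covariances may vary freely across discrete cells of positive probability. The model is a curved exponential family if and only if deleting an ancestor of a discrete variable from an *m*-connecting set always leaves a set that is *m*-connecting or entirely discrete. This condition can be checked in polynomial time. When it holds, the dimension is a weighted count of *m*-connecting sets, and almost every member of the model is faithful.

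These results prove a smoothness assertion of Andrews and refute his conjecture on CG independence models. We also show that one obstruction persists beyond the CG family. In any finite-dimensional exponential family with analytic statistics, no distribution sufficiently close to a product member is faithful to the three-vertex graph in which two independent continuous variables share a discrete child.

## 1.0 Introduction

### 1.1 Motivation

A score for causal graphs needs a likelihood and a parameter count. The usual justifications of the Bayesian information criterion [9] and of chi-squared tests also require the model to be a smooth manifold. This is known for Gaussian MAG models [17], for multinomial models of directed MAGs [7], and for CG models of undirected graphs [14].

Andrews [2] introduced a closed-form score based on *m*-connecting sets and sought to use it on mixed data. The obstacle is that CG distributions are not closed under marginalization, while a MAG constrains many marginals at once. He proposed the *conditional Gaussian MAG condition* (CGMC) and asserted without proof that it yields curved exponential families. He also conjectured that it describes exactly the MAGs that CG distributions can represent [2, Section 5.1.1].

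Three small graphs show why the question is delicate. Let $a,b,d$ be discrete and $y,z$ continuous.

| Graph | CG model is smooth | Faithful CG distribution exists |
|---|---|---|
| $a\to y\leftarrow b$ with $y\to d$ | yes | yes |
| $y\to d\leftarrow a$ | no | yes |
| $y\to d\leftarrow z$ | no | no |

All three violate the CGMC. Our main result, Theorem 3.4.1, decides smoothness for every MAG, including those with latent confounding and selection, through a closure property of its *m*-connecting sets.

### 1.2 Outline

Section 2 reviews background and related work. Section 3 proves the characterization and the dimension formula. Section 4 treats faithfulness and other exponential families. Section 5 lists what remains open.

## 2.0 Background and Related Work

We use the graphical terminology of [2, 17]. The operators $\operatorname{an}$, $\operatorname{de}$ and $\operatorname{ant}$ include their arguments. We omit braces around singletons.

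### 2.1 Ancestral Graphs

Let $\mathcal G=(V,E)$ be a MAG and let $U$ be the set of endpoints of its undirected edges. No arrowhead points at a member of $U$. Write $[v]$ for the set of vertices joined to $v$ by undirected paths, including $v$.

A *collider path* is a path whose interior vertices are all colliders; a single edge qualifies. Two vertices are *collider-connected in* $A$ if a collider path in $\mathcal G_A$ joins them.

A vertex $v\in A\setminus U$ is *terminal* in an anterior set $A$ if it has no child in $A$. In that case $A\setminus v$ is anterior, and we put
$$\operatorname{mb}_A(v)=(D\cup\operatorname{pa}(D))\setminus v,$$
where $D$ is the district of $v$ in $\mathcal G_A$.

**Definition** (*m-connecting set* [2, 10]). A non-empty set $M$ is *m-connecting* if every two of its members are collider-connected in $\operatorname{ant}(M)$. The family of these sets is $\mathcal M(\mathcal G)$.

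The following facts are immediate from the definition and maximality.

- **(F1)** A pair is *m*-connecting if and only if it is adjacent.
- **(F2)** The vertex set of a collider path is *m*-connecting. So is $D\cup\operatorname{pa}(D)$ for any district $D$ of an induced subgraph.
- **(F3)** A non-empty subset $M'$ of an *m*-connecting set $M$ is *m*-connecting if $\operatorname{ant}(M')=\operatorname{ant}(M)$, or if $M\setminus M'\subseteq U$.
- **(F4)** If $v$ is terminal in $A$, every *m*-connecting subset of $A$ containing $v$ lies in $v\cup\operatorname{mb}_A(v)$.

A path $\langle b,c_1,\dots,c_k,v,y\rangle$ is *discriminating for* $v$ if $b,y$ are non-adjacent and each $c_l$ is both a collider and a parent of $y$. We allow $k=0$, so unshielded triples are included.

**Proposition 2.1.1** (Theorem 3.18 [17]). *Disjoint sets $A,B$ are m-separated by $C$ if and only if $C$ separates them in the undirected graph joining the pairs that are collider-connected in $\operatorname{ant}(A\cup B\cup C)$.*

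**Proposition 2.1.2** ([18]; [10]; Theorem 4.1.1 [2]). *For two MAGs, the following are equivalent:*

1. *they are Markov equivalent;*
2. *they have the same adjacencies, and on each path discriminating for $v$ in both, $v$ is a collider in both or in neither;*
3. *they have the same m-connecting sets.*

"Markov" always refers to the global Markov property. A *factor on* $M$ is a positive function of $x_M$.

**Lemma 2.1.1.** *A positive density $f$ with continuous marginals is Markov for $\mathcal G$ if and only if, for every anterior $A$, the marginal $f_A$ is a product of factors on m-connecting subsets of $A$. In that case $f(v\mid A\setminus v)=f(v\mid\operatorname{mb}_A(v))$ whenever $v$ is terminal in $A$.*

*Proof.* Sufficiency and the last statement follow from Proposition 2.1.1. For necessity, remove terminal vertices one at a time, using (F2), until a subset of $U$ remains. Then apply the Hammersley–Clifford theorem [13, Theorem 3.9], which factors a positive Markov density over the cliques of an undirected graph. ∎

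### 2.2 Conditional Gaussian Probability Measures

Partition $V$ into discrete vertices $\Delta$ and real-valued vertices $\Gamma$. Each $d\in\Delta$ has $k_d$ states, where $2\le k_d<\infty$. A *cell* $i$ is a joint state of $\Delta$. A CG density has the form
$$f(i,x)=\exp\Big(g(i)+h(i)^\top x-\tfrac12x^\top K(i)x\Big),\qquad K(i)\succ0 .$$
We call $q(i,x)=h(i)^\top x-\frac12x^\top K(i)x$ its *potential*. These densities form a regular exponential family. For every $A$, the marginal on $A\cup\Delta$ is CG, and its parameters $h^A,K^A$ are analytic functions of the parameters of $f$.

Let $\mathcal F_{\rm CG}(\mathcal G)$ be the set of CG densities that are Markov for $\mathcal G$. It is a *curved exponential family* if it is a $C^\infty$ submanifold of the natural parameter space. All submanifolds in this paper are embedded.

**Proposition 2.2.1** ([7]). *The positive distributions on a finite product space that are Markov for a directed MAG form an analytic submanifold of the open simplex.*

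The parameterization in [7] is polynomial with a rational inverse, which gives analyticity.

### 2.3 Relation to Other Work

Lauritzen and Wermuth [14] introduced CG graphical models, and Frydenberg [8] determined when their marginals remain CG. The CGMC is designed to keep the relevant marginals in the family. Our result also covers models whose constrained marginals are proper Gaussian mixtures.

The *m*-connecting sets coincide with the parametrizing sets of Hu and Evans [10]. They are developed as a basis for scoring in [3, 11]. Drton [5] showed that graphical Markov properties can define singular discrete models.

We borrow several techniques: mark changes [20], minimal collider paths [1], tangent spaces at the uniform distribution [6], identifiability of Gaussian mixtures [19], and the proof of generic faithfulness one path at a time [16].

## 3.0 MAG Curved Exponential Families for Mixed Data

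**Definition** (*hierarchical MAG*). A MAG is *hierarchical* if, for every $M\in\mathcal M(\mathcal G)$ and $v\in M\cap\operatorname{an}(\Delta)$,
$$M\setminus v\in\mathcal M(\mathcal G)\qquad\text{or}\qquad M\setminus v\subseteq\Delta .$$

Throughout, put $R=\operatorname{an}(\Delta)\cup U$. This set is anterior, and every vertex outside it is continuous. By (F3), the definition is unchanged if $v$ ranges over $M\cap R$.

### 3.1 Preliminaries

**Lemma 3.1.1.** *Every hierarchical MAG is Markov equivalent to a hierarchical MAG, with the same $R$, in which no continuous vertex has a spouse in $R$.*

*Proof.* Suppose a continuous $y$ has a spouse in $R$. Choose $s\in\operatorname{sp}(y)\cap R$ with no proper ancestor in $\operatorname{sp}(y)$. Then choose $x\in\operatorname{de}(y)\cap\operatorname{sp}(s)$ with no proper descendant in $\operatorname{sp}(s)$. We make two observations.

(a) *If a collider path joins $u,w$, and $\operatorname{ant}(\{u,w\})$ contains $x$ and every collider other than $s$, then $u,w$ are adjacent.* If $s$ is not a collider, this is (F1). Otherwise the vertices of the path together with $y$ form an *m*-connecting set, because $y\leftrightarrow s$. Deleting $s$ leaves an *m*-connecting subset of $\operatorname{ant}(\{u,w\})$, and (F1) applies.

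(b) $\operatorname{pa}(s)\subseteq\operatorname{pa}(y)$. If $p\to s$, deleting $s$ from $\{p,s,y\}$ shows that $p,y$ are adjacent. The edge $y\to p$ would violate ancestrality, and $p\leftrightarrow y$ would contradict the choice of $s$.

Form $\mathcal G'$ by changing $s\leftrightarrow x$ to $s\to x$. By (b), the only new anterior relations make $s$ an ancestor of the members of $\operatorname{de}(x)$. Hence $R$ is unchanged, and the choice of $x$ makes $\mathcal G'$ ancestral. Collider paths of $\mathcal G'$ are collider paths of $\mathcal G$, so (a) shows that $\mathcal G'$ is maximal.

Suppose a path is discriminating in both graphs with different collider status. It must discriminate $s$, contain the changed edge, and have $s$ as a collider in $\mathcal G$. By (a), $x$ is not an endpoint. So $x$ is a parent of the endpoint $e$ next to $s$. Ancestrality then forces $e\leftrightarrow s$, contrary to the choice of $x$.

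By Proposition 2.1.2, $\mathcal G'$ is equivalent to $\mathcal G$ and is hierarchical. It has fewer bi-directed edges, so the process terminates. ∎

We call the resulting graph *normal*. Each of its bi-directed edges joins two discrete vertices or two vertices outside $R$.

### 3.2 Hierarchical Implies Smooth

In this section $\mathcal G$ is normal. We first parameterize the marginal on $R$. The idea is to multiply a Markov density by a potential and then restore the Markov property with a purely discrete normalizer.

**Lemma 3.2.1.** *Let $f$ be Markov for $\mathcal G_R$, let $A\subseteq B\subseteq R$ be anterior, and let $Y\subseteq A\cap\Gamma$. Let $w$ be a product of factors on m-connecting subsets of $B$ that meet $Y$. Suppose its conditional expectations given anterior sets between $A$ and $B$ are finite. Then $E_f[w\mid x_A]$ is a product of factors on m-connecting subsets of $A$ that meet $Y$.*

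*Proof.* If $B\setminus A\subseteq U$, no edge joins $B\setminus A$ to $A$, so all the factors are already on subsets of $A$.

Otherwise choose $v\in B\setminus A$ terminal in $B$. If any factors contain $v$, integrate their product against $f(v\mid\operatorname{mb}_B(v))$. By (F4), the result is a factor on $\operatorname{mb}_B(v)$, and this set meets $Y$. It is *m*-connecting by (F2) and the hierarchical property. Now induct on $|B\setminus A|$. ∎

Let $J$ be a connected component of $\mathcal G_{R\cap\Gamma}$. Put $P_J=\operatorname{pa}(r)\subseteq\Delta$, where $r\in J$ has no continuous parent.

This does not depend on $r$. The graph $\mathcal G_J$ has no bi-directed edges and, by the hierarchical property, no unshielded colliders. A shortest path in $\mathcal G_J$ between two choices of $r$ therefore has no collider and has tails at both ends. It must be undirected, so both choices have no parents.

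For a positive function $w$, define
$$T^J_wf=\frac{f\,w}{E_f[w\mid x_{P_J}]}.$$
Direct substitution gives $T^J_{w'}T^J_w=T^J_{ww'}$.

**Lemma 3.2.2.** *Let $f\in\mathcal F_{\rm CG}(\mathcal G_R)$ and $y\in J$. Let $w$ be a product of factors on m-connecting subsets of $R$ containing $y$, such that $fw$ is proportional to a CG density. Then $T^J_wf\in\mathcal F_{\rm CG}(\mathcal G_R)$.*

*Proof.* The normalizer is discrete, so $f'=T^J_wf$ is CG. Every conditional expectation below is proportional to a ratio of marginals of CG densities, and hence finite.

Choose continuous vertices $y=y_1\leftarrow y_2\leftarrow\dots\leftarrow y_k$ such that $y_k$ has no continuous parent. Define decreasing anterior sets and corresponding expectations by
$$N_0=R,\qquad N_j=\{z\in R: y_j\notin\operatorname{ant}(z)\},\qquad Z_j=E_f[w\mid x_{N_j}].$$

We claim that $Z_{j-1}$ is a product of factors on *m*-connecting sets containing $y_j$, and that $Z_j$ depends only on $\operatorname{pa}(y_j)$. The first statement holds for $j=1$. Assume it for $j$, and apply Lemma 3.2.1 with $A=N_j\cup[y_j]$ and $Y=\{y_j\}$. The resulting factors lie in $[y_j]\cup\operatorname{pa}(y_j)$. Moreover, the law of $[y_j]$ given $N_j$ depends only on $\operatorname{pa}(y_j)$. This proves the second statement. If $j<k$, then $\operatorname{pa}(y_j)$ contains $y_{j+1}$ and is *m*-connecting by the hierarchical property, which continues the induction.

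In particular, $f'=fw/Z_k$. Let $A\subseteq R$ be anterior. If $y_k\notin A$, then $A\subseteq N_k$ and $f'_A=f_A$. Otherwise let $j$ be least with $y_j\in A$. Then $A\subseteq N_{j-1}$ and
$$f'_A=f_A\,E_f[Z_{j-1}/Z_k\mid x_A].$$
Regard $1/Z_k$ as a factor on $y_k\cup\operatorname{pa}(y_k)$. Lemma 3.2.1 with $Y=\{y_j,y_k\}$ and Lemma 2.1.1 show that $f'$ is Markov. ∎

Let $\mathcal D$ be the set of positive distributions $Q$ on cells for which $Q\otimes N(0,I)$ is Markov for $\mathcal G_R$. Write
$$\kappa(M)=\prod_{d\in M\cap\Delta}(k_d-1).$$

**Lemma 3.2.3.** *The set $\mathcal D$ is a connected analytic manifold. Its dimension is the sum of $\kappa(M)$ over all m-connecting $M\subseteq\Delta$.*

*Proof.* Make the vertices of $R\cap\Gamma$ binary, and let $\mathcal E$ be the positive discrete model of $\mathcal G_R$. By Lemma 2.1.1, $f\in\mathcal E$ exactly when two conditions hold:

- $f_U$ lies in the log-linear model of $\mathcal G_U$;
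- $f(v\mid A\setminus v)=f(v\mid\operatorname{mb}_A(v))$ for every anterior $A\supseteq U$ and terminal $v$.

The second condition says that $f(\cdot\mid x_U)$ lies in a fixed set $\mathcal C$. Replacing $\mathcal G_U$ by a complete DAG gives a directed MAG whose model is the product of an open simplex and $\mathcal C$. By Proposition 2.2.1, $\mathcal C$ is an analytic manifold, and therefore so is $\mathcal E$.

Identify $Q$ with its product with uniform bits. Then $\mathcal D$ is the fixed set in $\mathcal E$ of the finite group that flips these bits. A finite analytic group action is linearizable near a fixed point, so each component of $\mathcal D$ is an analytic submanifold.

To prove connectedness, order $R\setminus U$ topologically. Move the conditional law of the last vertex linearly to the uniform law, then that of the preceding vertex, and so on. Finally, move $f_U$ log-linearly to the uniform law. These paths preserve flip invariance and the factorizations of Lemma 2.1.1.

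It remains to find the tangent space at the uniform distribution. Decompose a tangent vector into pure interactions $g_S$, for $\varnothing\ne S\subseteq\Delta$. The space of pure $S$-interactions has dimension $\kappa(S)$. If $S$ is not *m*-connecting, two of its members are independent given the rest of $\operatorname{ant}(S)$. Linearizing this statement gives $g_S=0$. If $S$ is *m*-connecting, the density proportional to $1+tg_S$ is Markov for small $t$, by Lemma 2.1.1. ∎

**Proposition 3.2.1.** *The model $\mathcal F_{\rm CG}(\mathcal G)$ is a connected analytic manifold of dimension*
$$\sum_{\substack{M\in\mathcal M(\mathcal G)\\|M\cap\Gamma|\le2}}\binom{2}{|M\cap\Gamma|}\,\kappa(M).\tag{1}$$

*Proof.* **The marginal on $R$.** Let $\Theta$ be the set of potentials on $R$, with $K(i)\succ0$, that satisfy the following restrictions:

- $h_y$ and $K_{yy}$ are sums of functions of $i_S$ with $S\cup y$ *m*-connecting;
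- for $y\ne z$, $K_{yz}$ is a sum of functions of $i_S$ with $S\cup\{y,z\}$ *m*-connecting.

The hierarchical property makes each of these families of sets $S\subseteq\Delta$ closed under subsets. So $\Theta$ is a convex open subset of a vector space. Its dimension is the part of (1) with $M\subseteq R$ and $M\not\subseteq\Delta$.

Every $f\in\mathcal F_{\rm CG}(\mathcal G_R)$ has its potential in $\Theta$. Indeed, write $\log f=\sum_M\psi_M$ using Lemma 2.1.1. Take a first difference in $x_y$, or a mixed difference in $x_y,x_z$, with the other continuous coordinates set to zero. Only sets $M$ containing the differenced vertices contribute. Deleting their other continuous vertices leaves *m*-connecting sets, as required.

For $q\in\Theta$, each $K(i)$ is block diagonal over the components $J$. Write $q=-\frac12|x|^2+\sum_Jq_J$. Define $\Phi(Q,q)$ by applying the maps $T^J_{\exp q_J}$ to $Q\otimes N(0,I)$ in a fixed order. This is an analytic diffeomorphism from the product of the open simplex and $\Theta$ onto the linear subfamily of CG densities with potential in $\Theta$. Its inverse reads off $q$ and applies the maps $T^J_{\exp(-q_J)}$ in reverse order.

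Each of these maps preserves the Markov property. To see this, write $q_J=\sum_{y\in J}q_y$, where the terms of $q_y$ are on *m*-connecting sets containing $y$. Apply the factors $\exp(\pm q_y/m)$ cyclically $m$ times. For large $m$, every intermediate precision matrix is close to the segment between the initial and final ones, so it is positive definite. Lemma 3.2.2 applies at every step. Therefore
$$\mathcal F_{\rm CG}(\mathcal G_R)=\Phi(\mathcal D\times\Theta).$$

**The conditional law given $R$.** We adapt the Gaussian parameterization of [17]. For $y\notin R$, regress $X_y$ within each cell on the other continuous vertices of $\operatorname{an}(y)\cup R$:
$$X_y=\alpha_y(i)+\sum_z\beta_{yz}(i)X_z+\varepsilon_y .$$
Let $\Omega(i)=(\omega_{yz}(i))$ be the covariance of $\varepsilon$ given $X_R$. It is positive definite, and it vanishes on distinct pairs related by ancestry. Subject to these restrictions, $(\alpha,\beta,\Omega)$ are global analytic coordinates for the conditional law. They vary independently of $f_R$.

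We claim that $f$ is Markov if and only if $f_R$ is Markov and the following linear conditions hold:

1. $\beta_{yz}=0$ unless $z\in\operatorname{pa}(y)$, and $\alpha_y,\beta_{yz},\omega_{yy}$ depend only on the discrete parents of $y$.
2. For $y\ne z$, $\omega_{yz}=0$ unless $y\leftrightarrow z$. If $y\leftrightarrow z$, then $\omega_{yz}$ depends only on the discrete parents of their district $D_{yz}$ in $\operatorname{an}(\{y,z\})$.

Suppose these conditions hold. For anterior $A$, the marginal $f_A$ is $f_{A\cap R}$ times one factor on $D\cup\operatorname{pa}(D)$ for each district $D$ of $A\setminus R$. So $f$ is Markov.

Conversely, let $f$ be Markov. Condition 1 holds because the blanket of $y$ in $\operatorname{an}(y)\cup R$ is $\operatorname{pa}(y)$. For condition 2, take $y,z$ unrelated by ancestry and induct on $|\operatorname{an}(\{y,z\})|$. Put $A=\operatorname{an}(\{y,z\})\cup R$ and $O=A\setminus(R\cup\{y,z\})$. Then
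$$\omega_{yz}=\operatorname{Cov}(X_y,X_z\mid X_{A\setminus\{y,z\}})+\Omega_{yO}\Omega_{OO}^{-1}\Omega_{Oz}.$$
If $y,z$ are non-adjacent, they lie in different districts of $A$. The first term then vanishes by the Markov property, and the second by induction. If $y\leftrightarrow z$, the same two reasons show that both terms depend only on the discrete parents of $D_{yz}$.

The admissible conditional laws thus form a convex open subset of a vector space. To count its dimension, let $S\subseteq\Delta$ and $y\notin R$. By (F1)–(F4):

- $S\cup y$ is *m*-connecting exactly when $S\subseteq\operatorname{pa}(y)$. These sets index both $\alpha_y$ and $\omega_{yy}$.
- For continuous $z\in(\operatorname{an}(y)\cup R)\setminus y$, the set $S\cup\{y,z\}$ is *m*-connecting exactly when $S\cup z\subseteq\operatorname{pa}(y)$. These sets index $\beta_{yz}$.
- For $z\notin R$ unrelated to $y$ by ancestry, $S\cup\{y,z\}$ is *m*-connecting exactly when $y\leftrightarrow z$ and $S\subseteq\operatorname{pa}(D_{yz})$. These sets index $\omega_{yz}$.

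Adding the dimensions of $\mathcal D$ and $\Theta$ gives (1). ∎

### 3.3 Smooth Implies Hierarchical

An independence in a Gaussian mixture forces its components to be matched with one another. We show that a non-hierarchical model contains curves through one point that require incompatible matchings.

**Lemma 3.3.1.** *Let $f$ be CG with $a\perp\!\!\!\perp b\mid C$, and put $A=\{a,b\}\cup C$. Let $i,i'$ be cells that agree on $C\cap\Delta$. Then there are cells $j,j'$ that agree with $i,i'$ respectively on $A\cap\Delta$, except that the values of $b$ are exchanged if $b\in\Delta$, such that*
$$\begin{aligned}
h^A_a(j)&=h^A_a(i)&&\text{if }a\in\Gamma,\\
h^A_b(j)&=h^A_b(i')&&\text{if }b\in\Gamma,\\
h^A_z(j)+h^A_z(j')&=h^A_z(i)+h^A_z(i')&&\text{for }z\in C\cap\Gamma.
\end{aligned}\tag{2}$$
*If $a,b\in\Gamma$, then also $a\perp\!\!\!\perp b\mid C\cup\Delta$.*

*Proof.* We have
$$f_A(x_a,x_b,x_C)f_A(x_a',x_b',x_C)=f_A(x_a,x_b',x_C)f_A(x_a',x_b,x_C).$$
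Fix the discrete arguments according to $i,i'$. Both sides are then positive combinations of exponentials of polynomials without constant term.

Distinct such exponentials are linearly independent: restrict them to a generic line through the origin and compare growth rates. Hence the exponent of the term $(i,i')$ on the left equals that of some term $(j,j')$ on the right. The coefficients of $x_a$, $x_b'$ and $x_z$ give (2). When $a,b\in\Gamma$, the coefficient of $x_ax_b$ gives $K^A_{ab}(i)=0$ for every $i$. ∎

A collider path is *reduced* if no proper subsequence with the same endpoints is a collider path. Each chord of a reduced path has a tail at an interior vertex. A discriminating path $\langle b,c_1,\dots,c_k,v,y\rangle$ is *obstructive* if $v$ is a collider in $R$ and $y$ is continuous.

**Lemma 3.3.2.** *Let $c\in R$ be a collider on a reduced path. Suppose one of its neighbors $p$ on the path is a continuous endpoint or a collider outside $R$. Then some subpath is obstructive for $c$.*

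*Proof.* Let $s_1$ be the other neighbor of $c$. If $p,s_1$ are non-adjacent, take $\langle s_1,c,p\rangle$.

Suppose $s_1\to p$ with $s_1$ interior. Let $s_2,s_3,\dots$ continue the path away from $c$. If $s_l\to p$, ancestrality forbids an edge $p\to s_{l+1}$. So if $s_{l+1}$ is adjacent to $p$, the chord condition makes $s_{l+1}$ interior and a parent of $p$. Some $s_l$ is therefore non-adjacent to $p$, and the first such vertex gives an obstructive subpath.

The remaining case is $p\to s_1$ with $p$ interior. Then $p\notin R$, so $s_1\notin R$ is continuous. Exchange their roles. ∎

**Lemma 3.3.3.** *Suppose $\mathcal G$ is not hierarchical. Then there are an anterior set $A$, vertices $a,b\in A$, a continuous $y\in A$, and $v\in\operatorname{an}(\Delta)\setminus A$ adjacent to $y$, with the following properties. The vertices $a,b$ are not collider-connected in $A$, but they are joined by a collider path through $v$ in $\operatorname{ant}(\{a,b\})\cup R$. Moreover, one of the following holds:*

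- **(I)** *$a=y$, $b$ is discrete, and $\{b,y,v\}$ is m-connecting;*
- **(II)** *$a=y$, and a collider path from $b$ to $v$ has all its vertices other than $v$ in $A\cap\Gamma$;*
- **(III)** *$S\cup\{y,v\}$ is m-connecting for some $S\subseteq A\cap\Delta$ containing $a,b$.*

*Proof.* **Case 1: an obstructive path exists.** Take a shortest one, $\langle b,c_1,\dots,c_k,v,y\rangle$. Put $a=y$ and $A=\operatorname{ant}(\{b,y\})$. By (F1), $b,y$ are not collider-connected in $A$, so $v\notin A$. The path is reduced, since a shorter subsequence would have to contain $v$ and would be obstructive.

If $b$ is discrete, (F2) and (F3) give (I). Suppose $b$ is continuous and some $c_l$ lies in $R$. Lemma 3.3.2 gives an obstructive subpath for the first such $c_l$. This subpath is proper, because $v$ is not a parent of either endpoint. That contradicts minimality, so (II) holds.

**Case 2: no obstructive path exists.** Lemma 3.3.2 then implies:

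> (∗) A reduced path with a collider in $R$ has all its colliders in $R$ and has discrete endpoints.

Choose a violation $(M,v)$ of the hierarchical property with $B=\operatorname{ant}(M)$ as small as possible. By (F3), $v$ is terminal in $B$. Put $A=B\setminus v$ and $N=\operatorname{mb}_B(v)$. Then $N\supseteq M\setminus v$ and $\operatorname{ant}(N)=A$.

The set $N$ is not *m*-connecting. Otherwise we could delete its vertices outside $\operatorname{ant}(M\setminus v)$ one at a time. These vertices are anterior to $v$, so they lie in $R$, and minimality would keep each set *m*-connecting. By (F3), $M\setminus v$ would be *m*-connecting, a contradiction.

Choose $a,b\in N$ that are not collider-connected in $A$. A reduced path $\pi$ between them in $B$ must pass through $v$. By (∗), $a,b$ are discrete, and the colliders of $\pi$ lie in the district $D_0$ of $v$ in $B\cap R$.

Let $W$ consist of $D_0$ and the vertices of $B$ having an edge with an arrowhead in $D_0$. Then $W$ contains $\pi$. It also contains a continuous $y\ne v$. If $D_0$ is the whole district of $v$ in $B$, take a continuous member of $M\setminus v$. Otherwise take a spouse of $D_0$ in $B\setminus R$.

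Any two members of $W$ are joined by a collider path with colliders in $D_0$. By (∗), each continuous member of $W$ is adjacent to all the others. In particular, $y$ is adjacent to $v$, and the vertices of $\pi$ together with $y$ form an *m*-connecting set.

Each continuous collider $x\ne v$ of $\pi$ is adjacent to $a$ and $b$. Since $a,b$ are not collider-connected in $A$, the vertex $x$ is a parent of one of them. By (F3), statement (III) holds with $S$ the set of discrete vertices of $\pi$ other than $v$. ∎

Fix a positive product density $f_0$ with standard normal continuous coordinates. Choose its discrete marginals so that each $d\in\Delta$ has a function $\xi_d(x_d)\in\{\pm1\}$ of mean zero. Put $\xi_y=x_y$ for $y\in\Gamma$, and $\xi_S=\prod_{u\in S}\xi_u$.

**Proposition 3.3.1.** *If $\mathcal G$ is not hierarchical, then $\mathcal F_{\rm CG}(\mathcal G)$ is not a $C^\infty$ manifold near $f_0$.*

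*Proof.* Take the objects of Lemma 3.3.3. Choose a directed path $v=v_0\to\dots\to v_m=d$ whose only discrete vertex is $d$, allowing $m=0$. This path avoids $A$. Put $L=\sum_{l<m}\xi_{v_l}\xi_{v_{l+1}}$.

**Curves.** Let $S\subseteq A\cap\Delta$ be such that $S\cup\{y,v\}$ is *m*-connecting. This includes $S=\varnothing$. For small $t$, define the CG density
$$f^S_t\propto f_0\exp(t\,\xi_S\xi_y\xi_v+tL).$$

We check Lemma 2.1.1. An anterior set contains an initial segment of $v_0,\dots,v_m$. Integrating out the remainder gives an even function of the last retained variable. If $v$ or $y$ is omitted, symmetry removes all dependence on $\xi_S$. If both are retained but a member of $S$ is omitted, we obtain the factor $\cosh(t\xi_y\xi_v)$ on an adjacent pair. So $f^S_t$ is Markov.

A corner entry of the inverse of a positive definite tridiagonal matrix is a non-zero multiple of the product of its superdiagonal entries. Applying this within a cell gives
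$$h^A_y(i)=\lambda(t)\,\xi_S(i)\,\xi_d(i),\qquad\lambda(t)\ne0\text{ for small }t\neq0.\tag{3}$$

Case (II) needs one more curve. Write its path as $\langle b=c_0,\dots,c_k,v\rangle$. Give $v_0,\dots,v_m$ the law obtained by tilting $f_0$ by $e^{tL}$. Independently, take centered Gaussians $\varepsilon_0,\dots,\varepsilon_k$ with unit variances, consecutive correlations $t$, and all other correlations zero. Put $X_{c_k}=\varepsilon_k+t\xi_v$ and $X_{c_l}=\varepsilon_l$ for $l<k$. Leave the other variables as in $f_0$.

This law is CG. Non-consecutive runs of $c_0,\dots,c_k,v$ are independent, and each run is *m*-connecting, so it is Markov. Within a cell, $(X_{c_l})$ has a fixed tridiagonal covariance, and only $X_{c_k}$ has non-zero mean. That mean is proportional to $\xi_d$, so
$$h^A_b(i)=\lambda'(t)\,\xi_d(i),\qquad\lambda'(t)\ne0\text{ for small }t\neq0.\tag{4}$$

All these curves are analytic and pass through $f_0$.

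**A common matching.** Suppose the model is a $C^\infty$ manifold near $f_0$. Every member satisfies $a\perp\!\!\!\perp b\mid A\setminus\{a,b\}$. Fix $i,i'$ as in Lemma 3.3.1. For each admissible $(j,j')$, let $E_{jj'}$ be the sum of squared discrepancies in (2). This is an analytic function of the parameters.

The product of the $E_{jj'}$ vanishes on the model. Formal power series form an integral domain, so one $E_{jj'}$ has zero Taylor series at $f_0$ on the manifold. Its restriction to each curve is analytic in $t$, so it vanishes identically. Thus a single pair $(j,j')$ satisfies (2) on all the curves.

**Contradiction.**

- In case (I), obtain $i'$ from $i$ by reversing $\xi_b$. Equation (3) with $S=\varnothing$ gives $\xi_d(j)=\xi_d(i)$. With $S=\{b\}$ it gives $\xi_d(j)=-\xi_d(i)$.
- In case (II), obtain $i'$ by reversing $\xi_d$. Equation (3) gives $\xi_d(j)=\xi_d(i)$, while (4) gives $\xi_d(j)=\xi_d(i')$.
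- In case (III), obtain $i'$ by reversing $\xi_a$ and $\xi_b$. Equation (3) with $S=\varnothing$ gives $\xi_d(j)+\xi_d(j')=2\xi_d(i)$. With the set $S$ of (III), the same sum equals $-2\xi_d(i)$. ∎

### 3.4 Formalization and Alternatives

**Theorem 3.4.1.** *Let $\mathcal G$ be a MAG whose vertices are partitioned into discrete and real-valued vertices as in Section 2.2. The following are equivalent:*

1. *$\mathcal G$ is hierarchical;*
2. *$\mathcal F_{\rm CG}(\mathcal G)$ is a connected analytic manifold;*
3. *$\mathcal F_{\rm CG}(\mathcal G)$ is a curved exponential family;*
4. *for all distinct $a,b\in V$ and all $y\in\Gamma$, if $a,b,y\in D\cup\operatorname{pa}(D)$ for a district $D$ of $\mathcal G_{\operatorname{ant}(\{a,b,y\})\cup R}$, then $a,b$ are collider-connected in $\operatorname{ant}(\{a,b,y\})$.*

*When these statements hold, the dimension is given by (1).*

*Proof.* $(1\Rightarrow2)$: Lemma 3.1.1 preserves the model and the *m*-connecting sets, so Proposition 3.2.1 applies.

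$(2\Rightarrow3)$: This is immediate.

$(3\Rightarrow1)$: This is Proposition 3.3.1.

$(1\Rightarrow4)$: Delete from $D\cup\operatorname{pa}(D)$ the vertices outside $\operatorname{ant}(\{a,b,y\})$. They lie in $R$, and $y$ remains, so the result is *m*-connecting.

$(4\Rightarrow1)$: If 1 fails, the vertices of Lemma 3.3.3 violate 4, with $D$ the district of $v$. ∎

Statement 4 can be checked with $O(|V|^3)$ graph searches. The theorem also shows that smoothness does not depend on the numbers $k_d$.

**Corollary 3.4.1.** *If $\mathcal G$ satisfies the CGMC of [2], then $\mathcal F_{\rm CG}(\mathcal G)$ is a curved exponential family.*

*Proof.* The CGMC supplies an equivalent MAG in which no continuous vertex has a discrete child or spouse. Work in that MAG, where $\operatorname{an}(\Delta)=\Delta$. A violation $(M,v)$ would have $v$ terminal in $\operatorname{ant}(M)$, by (F3). Its blanket is discrete, so (F4) gives $M\setminus v\subseteq\Delta$, a contradiction. ∎

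### 3.5 Worked-out Examples

Let $a,b,d$ take values $\pm1$, and let $y,z$ be continuous.

**The graph $a\to y\leftarrow b$ with $y\to d$.** The *m*-connecting sets are $a,b,d,y,ay,by,aby,dy$. The graph is hierarchical, and its model has dimension $3+2\cdot5=13$. Every equivalent MAG contains $y\to d$, so the CGMC fails.

**The graph $a\leftrightarrow y\leftrightarrow z\leftrightarrow b$.** This graph is hierarchical, and its model has dimension $2+2\cdot4+4=14$.

**The graph $y\to d\leftarrow a$.** Deleting $d$ from $\{a,d,y\}$ violates the hierarchical property. By identifiability of Gaussian mixtures, the model is the union of the three families
$$(X_y,X_d)\perp\!\!\!\perp X_a,\qquad (X_y,X_aX_d)\perp\!\!\!\perp X_a,\qquad X_y\perp\!\!\!\perp(X_a,X_d).$$
Generic members of the second family are faithful. Thus faithfulness does not imply smoothness.

## 4.0 Faithfulness

### 4.1 Conditional Gaussian Probability Measures

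We use one fact about total positivity [12]. A positive kernel is *strictly TP2* if all its ordered $2\times2$ minors are positive. The kernel $e^{\gamma xx'}$ has this property for $\gamma>0$. The property is preserved by positive one-variable factors and by composition against a measure with at least two support points.

**Theorem 4.1.1.** *If $\mathcal G$ is hierarchical, then almost every member of the manifold $\mathcal F_{\rm CG}(\mathcal G)$ is faithful to $\mathcal G$.*

*Proof.* Assume $\mathcal G$ is normal. Each independence statement is an analytic condition on a connected analytic manifold. It therefore suffices to find, for each $u,w$ that are *m*-connected given $C$, one member in which they are dependent given $C$.

**A tree.** Choose an *m*-connecting path $\pi$, with its colliders in $\operatorname{an}(C)$. Take one with the fewest colliders and, subject to that, the least length. From each collider $c$, choose a directed path $\lambda_c$ that ends at its first vertex in $C$.

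The path $\lambda_c$ meets $\pi$ only at $c$. Otherwise, rerouting $\pi$ along $\lambda_c$ to their next common vertex would remove the collider $c$. If this creates a collider at that vertex, acyclicity forces another collider on the discarded part. Either way the count would fall. Similarly, the paths $\lambda_c$ are disjoint, since a meeting would replace two colliders by one. Their union with $\pi$ is thus a tree $\mathcal T$.

No collider $c\in R$ has a continuous neighbor $p$ on $\pi$. Otherwise $p\to c$ by normality, and $p$ is adjacent to the other neighbor $s$ by the hierarchical property. This edge is not bi-directed, and if it has a tail at $s$, then $s\to c$. Bypassing $c$ therefore changes no arrowhead into a tail. It creates at most one collider, at a parent of $c$. This contradicts the choice of $\pi$.

Consequently, each maximal run $c_1,\dots,c_k$ of colliders, with flanking vertices $p,p'$, is of one of two kinds. Either it lies outside $R$, or it lies in $R$ and $p,p'$ are discrete. In the second case the colliders are also discrete if $k\ge2$.

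**A distribution.** Fix a small $t>0$. Tilt the $f_0$-law of the non-colliders of $\pi$, including its endpoints, by $e^{t\xi_p\xi_{p'}}$ for each edge of $\pi$ between two of them. Given these variables, generate the runs and their paths $\lambda_c$ independently, as follows.

- For a run in $R$, tilt $f_0$ by $\exp(t\xi_p\xi_{p'}\xi_{c_1}\cdots\xi_{c_k})$, and by $e^{t\xi_e\xi_{e'}}$ for each edge $e\to e'$ of its paths $\lambda_c$. By symmetry, the normalizer is constant.
- For a run outside $R$, use Gaussian errors with unit variances, consecutive correlations $t$, and other correlations zero. Add $t\xi_p$ to $X_{c_1}$ and $t\xi_{p'}$ to $X_{c_k}$. Along each $\lambda_c$, let a variable be $t$ times its predecessor plus independent standard normal noise.

Leave all other variables independent. The resulting density is CG.

Direct the flanking edges of $\mathcal T$ into their runs, and direct each stretch of non-colliders away from one end. This changes neither the colliders nor their descendants, so it preserves the separations of $\mathcal T$. By Lemma 2.1.1, the density is Markov for the redirected tree. It is therefore Markov for $\mathcal T$ and for $\mathcal G$.

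**Dependence.** Condition on values with $\xi=1$ at the ends of the paths $\lambda_c$. Up to one-variable factors, each run contributes a factor $e^{\gamma\xi_p\xi_{p'}}$ with $\gamma\ne0$.

For a run outside $R$, this follows from the corner entry of an inverse tridiagonal covariance. For a run in $R$, strict TP2 and symmetry along $\lambda_c$ give each positive value of $\xi_c$ more weight than its negative. The contribution is therefore larger at $\xi_p\xi_{p'}=1$ than at $-1$.

The non-colliders now form a chain with non-zero couplings. After sign changes, all its kernels are strictly TP2. So is their composition, and $u,w$ are dependent given $C$. ∎

The first graph of Section 3.5 has faithful CG distributions, violates the CGMC, and has only one continuous vertex. It therefore refutes Conjecture 5.1.1 of [2]. The following statement identifies an obstruction of the kind anticipated there and illustrated in [2, Figure 5.3].

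**Theorem 4.1.2.** *If two non-adjacent continuous vertices $y,z$ are collider-connected in $\operatorname{ant}(\{y,z\}\cup\Delta)$, then no CG distribution is faithful to $\mathcal G$.*

*Proof.* Put $C=\operatorname{ant}(\{y,z\})\setminus\{y,z\}$. Every Markov distribution satisfies $y\perp\!\!\!\perp z\mid C$. If it is CG, Lemma 3.3.1 gives $y\perp\!\!\!\perp z\mid C\cup\Delta$. By Proposition 2.1.1, this is not a separation in $\mathcal G$. ∎

### 4.2 Other Exponential Families

One might try to accommodate $y\to d\leftarrow z$ by adding sufficient statistics. Near independence, no finite collection of analytic statistics suffices. We use two published results.

**Proposition 4.2.1** (Ax [4]). *If $\varphi_1,\dots,\varphi_n\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\varphi_1,\dots,\varphi_n,e^{\varphi_1},\dots,e^{\varphi_n})$ has transcendence degree at least $n$ over $\mathbb C$.*

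**Proposition 4.2.2** (curve selection [15]). *Every point in the closure of a semi-analytic set is the initial point of an analytic arc that lies in the set for small $s>0$.*

**Lemma 4.2.1.** *Let $O$ be a connected open subset of a Euclidean space. Let $\tau:O\to\mathbb R^m$ be analytic, with components linearly independent modulo constants. For each $n$ there is a $\delta>0$ such that $e^{\theta_1^\top\tau},\dots,e^{\theta_n^\top\tau}$ are linearly independent whenever the $\theta_k$ are distinct and $|\theta_k|<\delta$.*

*Proof.* Suppose not. The relation $\sum_k c_ke^{\theta_k^\top\tau}\equiv0$ is a single analytic equation in $(c,\theta)$: integrate its square over a closed ball in $O$. Curve selection gives an analytic arc of relations $(c(s),\theta(s))$ with $|c(s)|=1$ and $\theta(0)=0$. Along it, the $\theta_k(s)$ are distinct for small $s>0$.

Let $F$ be the field generated over $\mathbb C$ by the germs of the coordinates of this arc and their first $n$ derivatives. It has finite transcendence degree. Let $\Lambda$ be the set of analytic germs $\varphi\in F$ with $\varphi(0)=0$ and $e^\varphi\in F$. By Proposition 4.2.1, $\Lambda$ spans a finite-dimensional $\mathbb Q$-space, so it is countable.

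Fix $u\in O$ and put $e_k(s)=\exp(\theta_k(s)^\top\tau(u))$. We claim that $e_k/e_l\in F$ for some $k\ne l$. Start with the relation $\sum c_ke_k=0$ and discard zero terms. Divide by one term and differentiate in $s$. If another term disappears, its ratio to the chosen term is constant, which proves the claim. Otherwise we obtain a shorter non-trivial relation whose coefficients use one more derivative. A one-term relation is impossible, so the claim follows within $n$ steps.

Thus every $u\in O$ satisfies $(\theta_k-\theta_l)^\top\tau(u)=\varphi$ for some $k\ne l$ and $\varphi\in\Lambda$. Each of these countably many conditions confines $u$ to a level set of a non-constant analytic function. Such sets have measure zero and cannot cover $O$. ∎

**Theorem 4.2.1.** *Let $y,z$ range over open intervals and $d$ over a finite set. Consider a finite-dimensional exponential family*
$$f_\theta(y,z,d)\propto p_1(y)\,p_2(z)\,p_3(d)\exp\big(\theta^\top\tau(y,z,d)\big),$$
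*where the $p_l$ are positive densities and $\tau$ is analytic in $(y,z)$. For all admissible $\theta$ sufficiently close to zero, $y\perp\!\!\!\perp z$ implies $y\perp\!\!\!\perp z\mid d$. In particular, no such $f_\theta$ is faithful to $y\to d\leftarrow z$.*

*Proof.* Put $H(y,z)=\sum_dp_3(d)e^{\theta^\top\tau(y,z,d)}$. Marginal independence gives
$$H(y,z)H(y',z')=H(y,z')H(y',z).$$
Both sides are positive combinations of a bounded number of exponentials. Modulo constants, their exponents lie in a fixed finite-dimensional space of analytic functions and tend to zero with $\theta$.

By Lemma 4.2.1, for small $\theta$ each exponent on the left equals one on the right up to a constant. So for each $d$ there are $d',d''$ with
$$\theta^\top\tau(y,z,d)+\theta^\top\tau(y',z',d)=\theta^\top\tau(y,z',d')+\theta^\top\tau(y',z,d'')+\text{const}.$$
Fixing $y',z'$ shows that $\theta^\top\tau(y,z,d)$ is a function of $y$ plus a function of $z$. ∎

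## 5.0 Discussion and Future Work

### 5.1 Discussion

The *m*-connecting sets were introduced to describe Markov equivalence and factorization. Together with the ancestors of the discrete variables, they also decide whether a CG model is smooth, and they give its dimension when it is. For hierarchical MAGs, the standard asymptotic theory of curved exponential families [9] is available with the parameter count (1).

Every other MAG has a CG model that is singular at a point of complete independence. A search over mixed data can identify these graphs in polynomial time before relying on that theory. Theorem 4.2.1 shows that the simplest failure of faithfulness cannot be repaired near independence by adding finitely many analytic sufficient statistics.

### 5.2 Future Work

- We have not classified the existence of faithful CG distributions for non-hierarchical MAGs outside the scope of Theorem 4.1.2. Section 3.5 shows that they sometimes exist.
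- Theorem 3.4.1 allows covariances to vary across cells. Homogeneous CG and Lee–Hastie models require their own characterizations.
- What are the limiting laws of likelihood ratio statistics at the singularities of Section 3.3?
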